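# Scalarized Lagrange conditions for Pareto minimizers without the strict Lipschitz property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalarized multiplier rules for nonsmooth problems with an infinite-dimensional image space are usually proved for strictly (compactly) Lipschitzian mappings. This class excludes even $x\mapsto|x|$ on $L^p$. We show that compactness of the difference quotients is needed only at the minimizer itself, so that every directionally differentiable Lipschitz mapping is covered. Under the properness condition of Bao and Tammer, and for any closed, convex and pointed ordering cone, the rule holds with the approximate subdifferential if the image space is Asplund. This is Mordukhovich's subdifferential when, for instance, the decision space is reflexive. For a separable decision space, the rule holds with Clarke's subdifferential in every Banach image space. The main tool is a nonconvex separation theorem, valid exactly in Asplund spaces, whose separating functional is a *norm* limit of Fréchet normals. For directionally differentiable Lipschitz integrands we deduce pointwise conditions in $L^p$, $1<p<\infty$, and an Euler–Lagrange inclusion, both without convexification.

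## 1 Introduction

Lagrange multipliers are useful in vector optimization because they reduce a vector problem to a scalar one. Let $X$ and $Z$ be real Banach spaces, let $Z$ be ordered by a closed, convex and pointed cone $\Theta$, and let $\Theta^*$ be the cone of functionals that are nonnegative on $\Theta$. A point $\bar x\in\Omega\subset X$ is a *Pareto minimizer* of $f:X\to Z$ over $\Omega$ if $f(\Omega)\cap(f(\bar x)-\Theta)=\{f(\bar x)\}$. For locally Lipschitz $f$, one would like to find $z^*\in\Theta^*\setminus\{0\}$ with

$$0\in\partial\langle z^*,f\rangle(\bar x)+N(\bar x;\Omega).\tag{1.1}$$

When $Z$ is infinite-dimensional, $z^*$ is normally constructed as a weak\* limit of approximate multipliers $z_k^*$. This causes two difficulties.

The first is that the limit may be zero. Bao and Tammer [1] prevented this in Asplund spaces, with no interior point or compactness assumption on $\Theta$, by using a vector $e\in\Theta$ such that

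$$-e\notin\operatorname{cl}\operatorname{cone}\big(f(\Omega)+\Theta-f(\bar x)\big).\tag{1.2}$$

At a Pareto minimizer, every $e\in\Theta\setminus\{0\}$ satisfies (1.2) if the conic hull is closed, as assumed in [1, Theorem 3.8]. The same is true at a Benson proper minimizer. At a weak minimizer, every $e\in\operatorname{int}\Theta$ satisfies it.

The second difficulty is that subgradients of $\langle z_k^*,f\rangle$ need not converge to a subgradient of $\langle z^*,f\rangle$. The limit procedure therefore gives only a weaker condition, expressed by the normal coderivative. In [1], rule (1.1) is obtained when $f$ is *strictly Lipschitzian*, which means that

$$\frac{f(x_k+t_kv)-f(x_k)}{t_k}\tag{1.3}$$

has a norm convergent subsequence for all $v\in X$, $x_k\to\bar x$ and $t_k\downarrow0$.

This type of hypothesis goes back to Thibault [21]. It underlies the scalarized chain rules and multiplier rules in [7, 14, 17, 18]. Differentiable or convex data can be treated by other means [5, 16]. However, the hypothesis fails for the simplest nonsmooth operators on the Lebesgue spaces that motivated [1]. For $f(x)=|x|$ on $L^p[0,1]$, take $\bar x=0$, $v=1$, $t_k=k^{-2}$ and $x_k=r_k/k$, where $r_k$ are the Rademacher functions. Then (1.3) equals $r_k$.

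We prove that **it suffices to require the compactness of (1.3) for $x_k=\bar x$**. In particular, directional differentiability at the single point $\bar x$ is enough. Under this assumption and (1.2), Theorem 3.4 gives the following.

* If $Z$ is Asplund, then (1.1) holds with Ioffe's approximate subdifferential and normal cone, for every Banach space $X$. If $X$ is a weakly compactly generated Asplund space, these are the limiting constructions used in [1].
* If $X$ is separable, then (1.1) holds with Clarke's constructions, for every Banach space $Z$.

The multiplier is not obtained as a limit of approximate ones. We blow the problem up at $\bar x$, shrink the convex set of candidate multipliers to a minimal set that still certifies optimality, and choose a suitable point of that set. In the Asplund case, any weak\* strongly exposed point works. The method also avoids the convexification that weak limits produce in Lebesgue spaces [15].

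Several earlier ideas enter the argument. Lemma 3.1 is a dual, infinite-dimensional relative of Lovász's theorem that every facet of a maximal lattice-free convex set contains a lattice point in its relative interior; see [2]. Stationarity conditions for linearized problems were studied in finite dimensions by Gfrerer [10]. The closest infinite-dimensional result known to us is that of Harder and Wachsmuth [11]. For a class of complementarity problems in Lebesgue spaces, they construct M-stationary multipliers from convex combinations of auxiliary ones.

Section 2 recalls the subdifferentials and introduces tangent mappings. Section 3 contains the separation theorem and the Lagrange conditions. Section 4 gives applications in Lebesgue spaces and in the calculus of variations.

## 2 Preliminaries

All spaces are real Banach spaces, and products carry the maximum norm. We write $\mathbb B(a,r)$ for a closed ball, $\mathbb B^*$ for a dual unit ball, and $d_\Omega$ for the distance to $\Omega$. The support function of a weak\* compact set $M\subset Z^*$ is $\sigma_M(z)=\max_{z^*\in M}\langle z^*,z\rangle$.

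Let $h:X\to\mathbb R$ be Lipschitz near $\bar x$, and let $\Omega\ni\bar x$ be closed. As in [17], $\widehat\partial$ and $\widehat N$ denote the Fréchet subdifferential and normal cone, and $\partial$ and $N$ the limiting (Mordukhovich) ones. Clarke's directional derivative, subdifferential and normal cone [4] are denoted by $h^\circ$, $\partial_c$ and $N_c$.

Ioffe's *approximate subdifferential* [12] is

$$\partial_ah(\bar x)=\bigcap_E\ \mathop{\rm Lim\,sup}_{x\to\bar x}\Big\{x^*\in X^*\ \Big|\ x^*|_E\in\widehat\partial\big[h(x+\cdot)|_E\big](0)\Big\}.$$

Here $E$ runs over the finite-dimensional subspaces of $X$, and the outer limit consists of weak\* limits of nets. We put $N_a(\bar x;\Omega)=\bigcup_{\kappa>0}\kappa\,\partial_ad_\Omega(\bar x)$.

A *slice* of a weak\* compact convex set $M$ is a nonempty set of the form $\{z^*\in M\mid\langle z^*,w\rangle>\alpha\}$ with $w\in Z$. We use the following known facts.

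**(F1)** For Lipschitz functions, $\partial_a(h_1+h_2)\subset\partial_ah_1+\partial_ah_2$, and likewise for $\partial_c$. On convex functions both agree with the convex subdifferential. Also, $\kappa\,\partial_cd_\Omega(\bar x)\subset N_c(\bar x;\Omega)$ for $\kappa>0$ [4, 12].

**(F2)** If $X$ is Asplund, then $\partial_ah(\bar x)$ is the weak\* closure of $\partial h(\bar x)$. If $X$ is also weakly compactly generated (WCG), then $\partial_ah(\bar x)=\partial h(\bar x)$ and $N_a=N$; see [3, 18] and [17, Section 3.2.3]. This includes all reflexive spaces and all spaces with a separable dual.

**(F3)** The slices containing an extreme point of $M$ form a base of its relative weak\* neighborhoods (Choquet's lemma [8]). If $Z$ is Asplund, then $M$ has a weak\* strongly exposed point, and such a point lies in slices of arbitrarily small norm diameter [20, Theorem 5.12].

**(F4)** A non-Asplund space has an equivalent *rough* norm [6, Theorem I.5.3]. That is, for some $c>0$ and all $y$,
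$$\limsup_{w\to0}\frac{|y+w|+|y-w|-2|y|}{|w|}>c.$$

**Definition 2.1.** A mapping $f:X\to Z$ is *radially compact* at $\bar x$ if it is Lipschitz near $\bar x$ and, for all $v\in X$ and $t_k\downarrow0$, the sequence $t_k^{-1}[f(\bar x+t_kv)-f(\bar x)]$ has a norm convergent subsequence.

This class contains the strictly Lipschitzian mappings, the Lipschitz mappings that are directionally differentiable at $\bar x$, and all real-valued Lipschitz functions. It is stable under sums and compositions.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. If $f$ is radially compact at $\bar x$, its *tangent mapping*

$$f^\tau(v):=\lim_{k\to\mathcal U}k\,\big[f(\bar x+v/k)-f(\bar x)\big]$$

exists as a norm limit and is Lipschitz on all of $X$. It depends linearly on $f$, and it equals the directional derivative when the latter exists. If $g$ is radially compact at $f(\bar x)$, the Lipschitz property of $g$ gives $(g\circ f)^\tau=g^\tau\circ f^\tau$.

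We call $H:X\to\mathbb R$ *almost stationary* if for every $\eta>0$ there are $v\in X$ and $r>0$ such that

$$H(v')\ge H(v)-\eta r\quad\text{for all }v'\in\mathbb B(v,r).\tag{2.1}$$

If a function $H_1(v)+H_2(w)$ of two independent variables is almost stationary, then so are $H_1$ and $H_2$, as one sees by freezing the other variable.

**Lemma 2.2. (From the tangent function to subgradients).** *Let $h:X\to\mathbb R$ be Lipschitz near $\bar x$.*

*(i) If $h^\tau$ is almost stationary, then $0\in\partial_ah(\bar x)$.*

*(ii) $h^\tau(v+tw)\le h^\tau(v)+t\,h^\circ(\bar x;w)$ for all $v,w\in X$ and $t\ge0$.*

*(iii) If $\dim X<\infty$, then $\partial h^\tau(0)\subset\partial h(\bar x)$.*

**Proof.** (i) Fix a finite-dimensional subspace $E$ and a Euclidean norm $|\cdot|\ge\|\cdot\|$ on it. Given $\eta>0$, take $v$ and $r$ as in (2.1) for $H=h^\tau$. For large $k$, the functions

$$h_k(w)=k\,\big[h(\bar x+(v+w)/k)-h(\bar x)\big]$$

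are equi-Lipschitz on the compact set $D=\{w\in E\mid|w|\le r\}$. Hence they converge to $h^\tau(v+\cdot)$ along $\mathcal U$ uniformly on $D$. So there are arbitrarily large $k$ with $h_k\ge h_k(0)-2\eta r$ on $D$.

For such $k$, the function $h_k(w)+3\eta|w|^2/r$ is larger on the boundary of $D$ than at $0$. It therefore has an interior minimizer $w_k$. Put $x=\bar x+(v+w_k)/k$, with $k$ so large that $\|x-\bar x\|\le\eta$. Then $h(x+\cdot)|_E$ has a Fréchet subgradient at $0$ of Euclidean norm at most $6\eta$. A Hahn–Banach extension of it has norm at most $C_E\eta$, where $C_E$ does not depend on $\eta$. Letting $\eta\downarrow0$ for each $E$ gives $0\in\partial_ah(\bar x)$.

(ii) With $x_k=\bar x+v/k$, we have
$$h^\tau(v+tw)-h^\tau(v)=\lim_{k\to\mathcal U}k\,[h(x_k+tw/k)-h(x_k)]\le t\,h^\circ(\bar x;w).$$

(iii) If $\zeta\in\widehat\partial h^\tau(v)$ for some $v$, then $(h-\zeta)^\tau=h^\tau-\zeta$ is almost stationary. By (i) and (F2), $\zeta\in\partial h(\bar x)$. The claim follows because $\partial h(\bar x)$ is closed. △

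## 3 Main Results

Let $\Xi\subset Z$ be nonempty. We call $M\subset Z^*$ *admissible for $\Xi$* if it is nonempty, convex and weak\* compact, and $\sigma_M\ge0$ on $\Xi$. The first result says that every slice of a minimal admissible set is needed near some point of $\Xi$.

**Lemma 3.1. (Slices of minimal admissible sets).** *Every admissible set contains a minimal one. Let $M$ be minimal, let $U$ be a slice of $M$, and let $\eta>0$. Then there are $a\in\Xi$ and $r>0$ such that*

*(a) $\sigma_M(a)\le\eta r$;*

*(b) for every $z\in\mathbb B(a,r)$, all maximizers of $\langle\cdot,z\rangle$ over $M$ belong to $U$.*

**Proof.** Let $(M_i)$ be a chain of admissible sets. For each $a\in\Xi$, the sets $\{z^*\in M_i\mid\langle z^*,a\rangle\ge0\}$ are nonempty, compact and nested. Thus $\bigcap_iM_i$ is admissible, and Zorn's lemma gives a minimal set.

If $U=M$, take any $a\in\Xi$ and a large $r$. Otherwise $M'=M\setminus U$ is nonempty, convex and weak\* compact. Let $c>0$ bound the norms of the elements of $M$, and choose $\lambda\in(0,1)$ with $3c\lambda\le\eta$.

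The compact convex set $(1-\lambda)M+\lambda M'$ is a proper subset of $M$, because its support function is smaller at the vector that defines $U$. By minimality it is not admissible. Hence some $a\in\Xi$ satisfies

$$(1-\lambda)\sigma_M(a)+\lambda\sigma_{M'}(a)<0.$$

With $m=\sigma_M(a)-\sigma_{M'}(a)$, this gives $0\le\sigma_M(a)<\lambda m$. So $r=m/(3c)$ is positive and (a) holds. For $z\in\mathbb B(a,r)$ we have $\sigma_M(z)-\sigma_{M'}(z)\ge m-2cr>0$, which is (b). △

**Theorem 3.2. (Nonconvex separation with norm limits).** *A Banach space $Z$ is Asplund if and only if the following holds. Whenever $M$ is admissible for a nonempty set $\Xi\subset Z$, there is a single $z^*\in M$ such that, for every $\eta>0$, some $a\in\Xi$ and $r>0$ satisfy*

$$\langle z^*,a'-a\rangle\ge-\eta r\quad\text{for all }a'\in\Xi\cap\mathbb B(a,r).\tag{3.1}$$

*If $Z$ is Asplund and $\Xi$ is closed, then $-z^*$ is a norm limit of Fréchet normals to $\Xi$.*

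**Proof.** Let $Z$ be Asplund. We may assume that $M$ is minimal. Let $z^*$ be a weak\* strongly exposed point of $M$. Given $\eta>0$, choose a slice $U\ni z^*$ of diameter at most $\eta/2$, and take $a$ and $r$ from Lemma 3.1 with $\eta/2$ in place of $\eta$.

Let $a'\in\Xi\cap\mathbb B(a,r)$. By (b), some $u^*\in U$ satisfies $\langle u^*,a'\rangle=\sigma_M(a')\ge0$. Using (a), we obtain

$$\langle z^*,a'-a\rangle\ \ge\ \langle u^*,a'\rangle-\langle u^*,a\rangle-\frac{\eta r}2\ \ge\ -\sigma_M(a)-\frac{\eta r}2\ \ge\ -\eta r.$$

This proves (3.1).

If $\Xi$ is closed, Ekeland's principle gives $a_1\in\Xi\cap\mathbb B(a,r/2)$ that minimizes $\langle z^*,\cdot\rangle+2\eta\|\cdot-a_1\|$ over $\Xi\cap\mathbb B(a,r)$. The fuzzy sum rule in Asplund spaces [17, Theorem 2.33] then gives $a_2\in\Xi$ with $\operatorname{dist}(-z^*,\widehat N(a_2;\Xi))\le3\eta$. This proves the last assertion.

For the converse we use the rough-norm construction of [9]. Suppose that $Z$ is not Asplund. The property in question is invariant under renorming, so we may write $Z=Y\times\mathbb R$, with a norm $|\cdot|$ on $Y$ as in (F4). The set $M=\mathbb B^*\times\{1\}$ is admissible for $\Xi=\{(y,t)\mid t\ge-|y|\}$.

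Let $a=(y,t)\in\Xi$ and $r>0$. By roughness and convexity, there is $w$ with $|w|=r$ and $|y+w|+|y-w|-2|y|\ge cr$. The points
$$a_\pm=\big(y\pm w,\ t+|y|-|y\pm w|\big)$$
belong to $\Xi\cap\mathbb B(a,r)$, and $\langle z^*,a_++a_--2a\rangle\le-cr$ for every $z^*\in M$. Hence (3.1) fails for $\eta<c/2$. △

The fuzzy calculus alone shows only that $-M$ is at distance zero from the set of Fréchet normals to $\Xi$. Theorem 3.2 shows that $-M$ meets the norm closure of that set, although neither set need be norm compact.

We now apply these results to the range of a mapping. Call $w$ a *uniform descent direction* of $H:X\to\mathbb R$ if $H(v+tw)\le H(v)-t$ for all $v\in X$ and $t\ge0$.

**Theorem 3.3. (Scalarization by a single functional).** *Let $F:X\to Z$ be Lipschitz on $X$, and let $M$ be admissible for $F(X)$.*

*(i) If $Z$ is Asplund, then $\langle z^*,F\rangle$ is almost stationary for some $z^*\in M$.*

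*(ii) If $X$ is separable, then $\langle z^*,F\rangle$ has no uniform descent direction for some $z^*\in M$.*

**Proof.** Let $L>0$ be a Lipschitz constant of $F$.

(i) Apply Theorem 3.2 to $\Xi=F(X)$. If $a=F(v)$, then $F$ maps $\mathbb B(v,r/L)$ into $\mathbb B(a,r)$. Thus (3.1) gives (2.1) with $r/L$ and $L\eta$ in place of $r$ and $\eta$.

(ii) We may assume that $M$ is minimal. Suppose that the assertion fails. Let $(w_n)$ be dense in $X$, and let $M_n$ be the weak\* closed set of those $z^*\in M$ for which $w_n$ is a uniform descent direction of $\langle z^*,F\rangle$. If $w$ is such a direction, then so is every vector close enough to $2w$. Hence $M=\bigcup_nM_n$.

As in [19], we apply Baire's theorem to the weak\* closure $K$ of the set of extreme points of $M$. It gives an index $n$ and a weak\* open set $W$ with $\emptyset\ne W\cap K\subset M_n$. In particular, $w_n\neq0$. The set $W$ contains an extreme point of $M$, so by (F3) it contains a slice $U$.

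Apply Lemma 3.1 with $\eta<1/(L\|w_n\|)$. Write $a=F(v)$ and put $t=r/(L\|w_n\|)$, so that $F(v+tw_n)\in\mathbb B(a,r)$. The maximum of $\langle\cdot,F(v+tw_n)\rangle$ over $M$ is attained at an extreme point $u^*$. By (b), $u^*\in U\cap K\subset M_n$. Therefore

$$0\le\langle u^*,F(v+tw_n)\rangle\le\langle u^*,F(v)\rangle-t\le\eta r-t<0,$$

a contradiction. △

We turn to the Pareto problem, allowing an additional operator constraint:

$$\text{minimize }f(x)\quad\text{subject to}\quad x\in\Omega,\quad g(x)\in\Lambda.\tag{3.2}$$

Here $g:X\to Y$, and the sets $\Omega\subset X$ and $\Lambda\subset Y$ are closed. Let $\mathcal F$ be the feasible set. At $\bar x\in\mathcal F$, with $\bar z=f(\bar x)$, we impose a local form of (1.2) and metric subregularity of the constraints.

**(Q1)** The vector $e\in\Theta$ and the neighborhood $V$ of $\bar x$ satisfy
$$\varepsilon:=\operatorname{dist}\big(-e,\ \operatorname{cone}(f(\mathcal F\cap V)+\Theta-\bar z)\big)>0.$$

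**(Q2)** There is $\gamma>0$ with $d_{\mathcal F}(x)\le\gamma\,\big[d_\Omega(x)+d_\Lambda(g(x))\big]$ for all $x$ near $\bar x$.

Condition (Q2) holds automatically when the operator constraint is absent. Minimality of $\bar x$ enters only through (Q1), so the next theorem covers all three kinds of minimizers listed after (1.2).

**Theorem 3.4. (Scalarized Lagrange conditions).** *Let $\bar x\in\mathcal F$ satisfy (Q1) and (Q2), and let $f$ and $g$ be radially compact at $\bar x$.*

*(i) If $Y$ and $Z$ are Asplund, then there are $z^*\in Z^*$ and $y^*\in N_a(g(\bar x);\Lambda)$ such that*

$$z^*\in\Theta^*,\qquad\langle z^*,e\rangle=1,\qquad\|z^*\|\le1/\varepsilon,\tag{3.3}$$

$$0\in\partial_a\big(\langle z^*,f\rangle+\langle y^*,g\rangle\big)(\bar x)+N_a(\bar x;\Omega).\tag{3.4}$$

*If, in addition, $X$ and $Y$ are WCG Asplund spaces, then $\partial_a$ and $N_a$ may be replaced by $\partial$ and $N$.*

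*(ii) If $X$ is separable and $Y$, $Z$ are arbitrary, then the same conclusion holds with $\partial_c$ and $N_c$ in place of $\partial_a$ and $N_a$.*

**Proof.** Let $M$ be the convex, weak\* compact set defined by (3.3). We first show that $M\neq\emptyset$ and

$$\sigma_M(f(x)-\bar z)\ge0\quad\text{for all }x\in\mathcal F\cap V.\tag{3.5}$$

For such $x$, the convex cone $C=\mathbb R_+(f(x)-\bar z)+\Theta$ is contained in the conic hull in (Q1). So $C$ misses the open ball of radius $\varepsilon$ about $-e$. Convex separation gives a unit functional $u^*$ with $u^*\ge0$ on $C$ and $\langle u^*,e\rangle\ge\varepsilon$. Then $u^*/\langle u^*,e\rangle$ belongs to $M$ and is nonnegative at $f(x)-\bar z$, as required.

The left side of (3.5) is Lipschitz near $\bar x$. By (Q2), there is therefore $\kappa>0$ such that

$$\sigma_M(f(x)-\bar z)+\kappa\,d_\Omega(x)+\kappa\,d_\Lambda(g(x))\ge0\quad\text{for all }x\text{ near }\bar x.\tag{3.6}$$

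Put $x=\bar x+v/k$, multiply by $k$, and pass to the limit along $\mathcal U$. With $d_\Lambda^\tau$ taken at $g(\bar x)$, this gives

$$\sigma_M(f^\tau(v))+\kappa\,d_\Omega^\tau(v)+\kappa\,d_\Lambda^\tau(g^\tau(v))\ge0\quad\text{for all }v\in X.\tag{3.7}$$

(i) Define the Lipschitz mapping $F:X\times Y\to Z\times Y\times\mathbb R$ by

$$F(v,w)=\big(f^\tau(v),\ g^\tau(v)-w,\ d_\Omega^\tau(v)+d_\Lambda^\tau(w)\big).$$

Since $d_\Lambda^\tau(g^\tau(v))\le d_\Lambda^\tau(w)+\|g^\tau(v)-w\|$, inequality (3.7) shows that $M\times\kappa\mathbb B^*\times\{\kappa\}$ is admissible for the range of $F$. The image space is Asplund. By Theorem 3.3(i), there are $z^*\in M$ and $y^*\in Y^*$ such that $h_1^\tau(v)+h_2^\tau(w)$ is almost stationary, where

$$h_1=\langle z^*,f\rangle+\langle y^*,g\rangle+\kappa\,d_\Omega,\qquad h_2=\kappa\,d_\Lambda-y^*.$$

Both summands are then almost stationary. Lemma 2.2(i) gives $0\in\partial_ah_1(\bar x)$ and $0\in\partial_ah_2(g(\bar x))$. By (F1), these inclusions yield (3.4) and $y^*\in N_a(g(\bar x);\Lambda)$. The last assertion is (F2).

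(ii) Lemma 2.2(ii) gives $d_\Lambda^\tau\le d_\Lambda^\circ(g(\bar x);\cdot)$, and the right side is the support function of $\partial_cd_\Lambda(g(\bar x))$. By (3.7), the set $M\times\kappa\,\partial_cd_\Lambda(g(\bar x))\times\{\kappa\}$ is admissible for the range of $(f^\tau,g^\tau,d_\Omega^\tau)$.

Theorem 3.3(ii) provides $(z^*,y^*,\kappa)$ in this set such that $h_1^\tau$, defined as above, has no uniform descent direction. If $h_1^\circ(\bar x;w)<0$ for some $w$, then a positive multiple of $w$ would be such a direction, by Lemma 2.2(ii). Hence $0\in\partial_ch_1(\bar x)$, and (F1) completes the proof. △

**Corollary 3.5. (Scalarized chain rule).** *Let $Z$ be Asplund, let $f:X\to Z$ be radially compact at $\bar x$, and let $s:Z\to\mathbb R$ be Lipschitz near $f(\bar x)$. Then*

$$\widehat\partial(s\circ f)(\bar x)\subset\bigcup_{z^*\in\partial_as(f(\bar x))}\partial_a\langle z^*,f\rangle(\bar x).$$

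**Proof.** Let $x^*$ belong to the left side, and let $\kappa$ be a Lipschitz constant of $s$. Then
$$s^\tau(w)-\langle x^*,v\rangle+\kappa\|f^\tau(v)-w\|\ge0\quad\text{for all }v,w.$$
Apply Theorem 3.3(i) to the mapping $(v,w)\mapsto(s^\tau(w)-\langle x^*,v\rangle,\ f^\tau(v)-w)$ and the set $\{1\}\times\kappa\mathbb B^*$. It gives $z^*$ for which $s^\tau-z^*$ and $\langle z^*,f^\tau\rangle-x^*$ are almost stationary. Now use Lemma 2.2(i). △

**Remark 3.6. (Comparison with earlier conditions).** For a WCG Asplund space $X$, Theorem 3.4(i) gives conclusion (3.13) of [1, Theorem 3.8] with radial compactness in place of the strict Lipschitz property. For other Asplund spaces $X$, it gives only the version with the weak\* closures in (F2).

For Asplund image spaces, the theorem also gives the extension to Banach decision spaces proposed in [1, Remark 3.12], without the strong compact Lipschitz property required there. Theorem 3.2 shows that our proof of (i) needs Asplund image spaces. We do not know whether (i) itself needs them.

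**Example 3.7. (The scalarized rule detects more than the coderivative rule).** Write $L^2=L^2[0,1]$, and take

$$X=\Omega=L^2\times L^2,\qquad Z=\mathbb R\times L^2,\qquad\Theta=\mathbb R_+\times\{0\},\qquad e=(1,0),$$

$$f(x_1,x_2)=\Big(\int_0^1(x_1-x_2)\,dt,\ \min(x_1,x_2)\Big).$$

This mapping is Lipschitz and directionally differentiable. The origin is not even a local Pareto minimizer, since $f(0,t)=(-t,0)$ for constants $t>0$.

Put $z_k^*=(1,2r_k)\in\Theta^*$. At the point $(r_k,-r_k)/k$, the function $\langle z_k^*,f\rangle$ has Fréchet derivative $(r_k,r_k)$. Indeed, the remainder for an increment $w$ is at most $C\int_{\{|w|\ge1/k\}}|w|\,dt\le Ck\|w\|_2^2$. Taking weak limits, we find that $(0,-z^*)$, with $z^*=(1,0)$, is a limiting normal to the epigraph of $f$ at the origin. Thus the coderivative condition (3.12) of [1] is satisfied.

On the other hand, let $z^*=(1,\zeta)$ be arbitrary. By [4, Theorem 2.7.5], every Clarke subgradient of $\langle z^*,f\rangle$ has the form $(1+\theta\zeta,\ -1+(1-\theta)\zeta)$ with $0\le\theta(t)\le1$. This is never zero, so (1.1) rejects the origin.

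**Example 3.8. (Radial compactness cannot be omitted).** Let $X=\mathbb R$ and $\Omega=[0,\frac12]$. Order $Z=\mathbb R\times\ell^2$ coordinatewise, and put

$$f(x)=(-x,b(x)),\qquad b_n(x)=\operatorname{dist}\big(x,\ \mathbb R\setminus(2^{-n-1},2^{-n+1})\big),\quad n\ge1.$$

At most two of the $b_n$ are nonzero at each point, and $f$ is Lipschitz. Moreover, $b_n(x)\ge x/4$ on $[\frac23\,2^{-n},\frac43\,2^{-n}]$, so $\|b(x)\|\ge x/4$ on $\Omega$. Hence $0$ is a Pareto minimizer. The conic hull in (1.2) lies in $\{(t,y)\mid t\ge-4\|y\|\}$, so (1.2) holds for $e=(1,0)$.

For every $\zeta\in\ell^2$, the Lipschitz constant of $\langle\zeta,b\rangle$ on $(-\delta,\delta)$ tends to zero with $\delta$. So for each $z^*=(1,\zeta)$, the function $\langle z^*,f\rangle$ has strict derivative $-1$ at $0$. Since $N(0;\Omega)=(-\infty,0]$, no multiplier with $\langle z^*,e\rangle=1$ satisfies (1.1). The difference quotients of $f$ at $0$ converge weakly, so weak convergence cannot replace norm convergence in Definition 2.1.

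## 4 Applications

### 4.1 Pointwise conditions in Lebesgue spaces

Over a nonatomic measure, the limiting normal cone to a pointwise defined set contains the pointwise *convexified* normals; see [15] for the precise assumptions. We now show that necessary conditions nevertheless hold with the nonconvex pointwise subdifferential.

Let $(T,\mu)$ be a $\sigma$-finite measure space, let $1<p<\infty$ and $1/p+1/q=1$, and write $L^p_m=L^p(\mu;\mathbb R^m)$. Let $\psi:T\times\mathbb R^m\to\mathbb R^n$ be measurable in $t$ and Lipschitz in its second variable, with a constant independent of $t$. Assume that $\psi(\cdot,0)\in L^p_n$, and define

$$\Psi:L^p_m\to L^p_n,\qquad\Psi(u)(t)=\psi(t,u(t)).$$

Let $X$ be a Banach space, and let $A:X\to L^p_m$ be bounded and linear.

**Theorem 4.1. (Pointwise conditions without convexification).** *Let $\bar x$ be a local minimizer of $h(x)+s(\Psi(Ax))$, and put $\bar u=A\bar x$. Suppose that the real functions $h$ and $s$ are Lipschitz near $\bar x$ and $\Psi(\bar u)$, respectively, and that $\psi(t,\cdot)$ is directionally differentiable at $\bar u(t)$ for almost every $t$. Then there are $z^*\in L^q_n$ and $\xi\in L^q_m$ such that*

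$$-A^*\xi\in\partial_ah(\bar x),\qquad z^*\in\partial s(\Psi(\bar u)),\tag{4.1}$$

$$\xi(t)\in\partial\big\langle z^*(t),\psi(t,\cdot)\big\rangle(\bar u(t))\quad\text{for almost every }t.\tag{4.2}$$

**Proof.** Let $\psi_t'$ be the directional derivative of $\psi(t,\cdot)$ at $\bar u(t)$. By dominated convergence, $\Psi$ is directionally differentiable at $\bar u$, with $\Psi^\tau(u)(t)=\psi'_t(u(t))$. Minimality gives $h^\tau(v)+s^\tau(\Psi^\tau(Av))\ge0$. Hence, for large $\kappa$ and all $(v,w,u)$,

$$h^\tau(v)+s^\tau(w)+\kappa\|\Psi^\tau(u)-w\|+\kappa\|Av-u\|\ge0.$$

Apply Theorem 3.3(i) to the set $\{1\}\times\kappa\mathbb B^*\times\kappa\mathbb B^*$ and the mapping
$$(v,w,u)\mapsto\big(h^\tau(v)+s^\tau(w),\ \Psi^\tau(u)-w,\ Av-u\big),$$
whose image space is reflexive. The three variables separate. We obtain $z^*$ and $\xi$ such that $h^\tau+A^*\xi$, $s^\tau-z^*$ and

$$H(u)=\int_TH_t(u(t))\,d\mu,\qquad\text{where}\quad H_t(y)=\langle z^*(t),\psi_t'(y)\rangle-\langle\xi(t),y\rangle,$$

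are all almost stationary. Lemma 2.2(i) and (F2) give (4.1).

For $j\in\mathbb N$, let $T_j$ be the set of those $t$ for which

$$\min_{|w|\le\rho}H_t(y+w)\le H_t(y)-\rho/j\quad\text{for all }y\in\mathbb R^m,\ \rho>0.$$

By continuity it suffices to test rational $y$ and $\rho$, so $T_j$ is measurable. We claim that $\mu(T_j)=0$.

Otherwise choose $S\subset T_j$ with $0<\mu(S)<\infty$. Given $u\in L^p_m$ and $r>0$, put $\rho=r\mu(S)^{-1/p}$, and fix a dense sequence in the ball of radius $\rho$ in $\mathbb R^m$. For $t\in S$, let $w(t)$ be the first term of this sequence with
$$H_t(u(t)+w(t))\le H_t(u(t))-\rho/(2j).$$
Put $w=0$ outside $S$. Then $w$ is measurable, $\|w\|_p\le r$, and

$$H(u+w)\le H(u)-\frac{\mu(S)^{1/q}}{2j}\,r.$$

Since $u$ and $r$ were arbitrary, this contradicts the almost stationarity of $H$. The claim follows.

For almost every $t$ we thus have $t\notin\bigcup_jT_j$, which implies that $H_t$ is almost stationary. It is the tangent function of $\langle z^*(t),\psi(t,\cdot)\rangle-\langle\xi(t),\cdot\rangle$ at $\bar u(t)$. Lemma 2.2(i), applied in $\mathbb R^m$, now gives (4.2). △

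**Corollary 4.2. (Pareto minimizers in $L^p$).** *Let $Z=L^p_n$ and $f=\Psi\circ A$. Let $\Omega$ be closed, and let $\bar x\in\Omega$ and $e\in\Theta$ satisfy (1.2). Suppose that $\psi(t,\cdot)$ is directionally differentiable at $(A\bar x)(t)$ for almost every $t$. Then there are $z^*\in\Theta^*$ and $\xi\in L^q_m$ satisfying (4.2),*
$$\langle z^*,e\rangle=1\qquad\text{and}\qquad0\in A^*\xi+N_a(\bar x;\Omega).$$

**Proof.** By (3.6), Theorem 4.1 applies with $h=\kappa\,d_\Omega$ and $s=\sigma_M(\cdot-\bar z)$. For this $s$ we have $\partial s(\bar z)=M$. △

**Remark 4.3. (Finance and approximation).** In the financial setting of [1, Section 4.1], $\Theta$ is an acceptance cone, and $\psi$ may now be a nonconvex loss with caps and floors. Theorem 4.1 also applies directly when $s$ is a continuous convex risk measure; compare [5] for convex losses.

In the approximation problem of [1, Section 4.2], one may take $\Theta=L^p_+$ and
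$$\psi(t,u)=\psi_0(t,u_0)+\sum_i\alpha_i|u_i-a^i(t)|,$$
with a Lipschitz, directionally differentiable $\psi_0$. Neither a weakly compact base nor a strictly Lipschitzian cost is needed.

**Corollary 4.4. (Complementarity constraints).** *Let $A_1,A_2:X\to L^p(\mu)$ be bounded and linear, let $a_1,a_2\in L^p(\mu)$, and put $u_i(x)=A_ix-a_i$. Let $\bar x$ be a local minimizer of a locally Lipschitz function $h$ on*
$$\mathcal F=\{x\mid\min(u_1(x),u_2(x))=0\ \text{a.e.}\}.$$
*Suppose that $d_{\mathcal F}(x)\le\gamma\|\min(u_1(x),u_2(x))\|_p$ near $\bar x$ for some $\gamma>0$. Then there are $\xi_1,\xi_2\in L^q(\mu)$ such that*
$$0\in\partial_ah(\bar x)+A_1^*\xi_1+A_2^*\xi_2,$$
*and the following hold almost everywhere:*

* *$\xi_i=0$ where $u_i(\bar x)>0$;*
* *where $u_1(\bar x)=u_2(\bar x)=0$, either $\xi_1\xi_2=0$ or both $\xi_1$ and $\xi_2$ are negative.*

**Proof.** By the error bound, Theorem 4.1 applies with $s=\kappa\|\cdot\|_p$ for large $\kappa$ and $\psi(t,y)=\min(y_1-a_1(t),\,y_2-a_2(t))$. Off the diagonal, $\lambda\min(y_1,y_2)$ depends locally only on the smaller variable. At the origin, its limiting subdifferential is $\{(\lambda,0),(0,\lambda)\}$ if $\lambda\ge0$, and the segment joining these points if $\lambda<0$. The assertions now follow from (4.1) and (4.2). △

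This is pointwise M-stationarity. It was obtained in [11] for a particular class of problems, under different assumptions.

### 4.2 Application in the calculus of variations

Consider the Bolza problem

$$\text{minimize}\quad\ell(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt\tag{4.3}$$

over absolutely continuous arcs $x:[0,1]\to\mathbb R^d$, where $L$ is measurable in $t$. An arc of finite cost is a *weak local minimizer* if no perturbation of small $W^{1,\infty}$ norm lowers the cost.

The standard Euler–Lagrange inclusion, as in [13] and [17, Chapter 6], is
$$\dot\pi\in\operatorname{co}\{w\mid(w,\pi)\in\partial L\}.$$
The convex hull comes from weak convergence of the derivatives of approximate adjoint arcs. Under directional differentiability it can be removed.

**Theorem 4.5. (Euler–Lagrange inclusion without convexification).** *Let $\bar x$ be a weak local minimizer of (4.3), and put $\bar u=(\bar x,\dot{\bar x})$. Let $\ell$ be Lipschitz near $(\bar x(0),\bar x(1))$. Suppose that there are $\delta>0$ and $k\in L^1[0,1]$ such that, for almost every $t$, the function $L(t,\cdot)$ is $k(t)$-Lipschitz on $\mathbb B(\bar u(t),\delta)$ and directionally differentiable at $\bar u(t)$. Then there is an absolutely continuous arc $\pi$ such that*

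$$(\dot\pi(t),\pi(t))\in\partial L(t,\cdot)(\bar u(t))\quad\text{a.e.},\qquad(\pi(0),-\pi(1))\in\partial\ell(\bar x(0),\bar x(1)).$$

**Proof.** We may assume that $k\ge1$. Put $d\mu=k\,dt$. Let $X$ be the Hilbert space of arcs with $\dot x\in L^2_d$, normed by $\|x\|^2=|x(0)|^2+\int|\dot x|^2d\mu$. It embeds continuously in $C([0,1];\mathbb R^d)$, and the Lipschitz arcs are dense in it. Let $L_t'$ be the directional derivative of $L(t,\cdot)$ at $\bar u(t)$, and define

$$Ax=(x,\dot x),\qquad\psi(t,y)=\frac{L'_t(y)}{k(t)},\qquad h(x)=\ell^\tau(x(0),x(1)),\qquad s(z)=\int z\,d\mu.$$

Each $\psi(t,\cdot)$ is $1$-Lipschitz and positively homogeneous, hence directionally differentiable at $0$.

Weak minimality and dominated convergence give $h(x)+s(\Psi(Ax))\ge0$ for Lipschitz arcs $x$. By density, this holds on all of $X$. Theorem 4.1 therefore applies at the origin, with $p=2$, and it gives $z^*=1$.

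Write $k\xi=(\alpha,\pi)$. By (4.2) and Lemma 2.2(iii),

$$(\alpha(t),\pi(t))\in\partial L'_t(0)\subset\partial L(t,\cdot)(\bar u(t))\quad\text{a.e.}$$

In particular, $\alpha$ and $\pi$ are integrable.

The endpoint map $x\mapsto(x(0),x(1))$ is linear and surjective, so $\partial h(0)$ is the image of $\partial\ell^\tau(0)$ under its adjoint [17, Section 1.3.4]. By (4.1), (F2) and Lemma 2.2(iii), there is $(\beta_0,\beta_1)\in\partial\ell(\bar x(0),\bar x(1))$ such that

$$\langle\beta_0,x(0)\rangle+\langle\beta_1,x(1)\rangle+\int_0^1\big(\langle\alpha,x\rangle+\langle\pi,\dot x\rangle\big)\,dt=0$$

for all Lipschitz arcs $x$. By the du Bois-Reymond lemma, $\pi$ has an absolutely continuous representative with $\dot\pi=\alpha$. Integration by parts then gives $\pi(0)=\beta_0$ and $\pi(1)=-\beta_1$. △

**Remark 4.6.** The convexified inclusions in [13, 17] do not require directional differentiability, and for stronger types of minimizers they come with the Weierstrass condition. We do not claim that the arc in Theorem 4.5 satisfies the Weierstrass condition.

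## References

[1] T. Q. Bao and Chr. Tammer, *Lagrange necessary conditions for Pareto minimizers in Asplund spaces and applications*, Report No. 02 (2011), Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg.

[2] A. Basu, M. Conforti, G. Cornuéjols and G. Zambelli, Maximal lattice-free convex sets in linear subspaces, *Math. Oper. Res.* **35** (2010), 704–720.

[3] J. M. Borwein and S. Fitzpatrick, Weak\* sequential compactness and bornological limit derivatives, *J. Convex Anal.* **2** (1995), 59–67.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] D. Dentcheva and A. Ruszczyński, Subdifferentials of convex operators valued in the space of integrable functions with application to risk-averse optimization, arXiv:2511.05348.

[6] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

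[7] B. El Abdouni and L. Thibault, Lagrange multipliers for Pareto nonsmooth programming problems in Banach spaces, *Optimization* **26** (1992), 277–285.

[8] M. Fabian, P. Habala, P. Hájek, V. Montesinos and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[9] M. Fabian and B. S. Mordukhovich, Nonsmooth characterizations of Asplund spaces and smooth variational principles, *Set-Valued Anal.* **6** (1998), 381–406.

[10] H. Gfrerer, Linearized M-stationarity conditions for general optimization problems, *Set-Valued Var. Anal.* **27** (2019), 819–840.

[11] F. Harder and G. Wachsmuth, M-stationarity for a class of MPCCs in Lebesgue spaces, *J. Math. Anal. Appl.* **511** (2022), 126084.

[12] A. D. Ioffe, Approximate subdifferentials and applications, Parts 2 and 3, *Mathematika* **33** (1986), 111–128, and **36** (1989), 1–38.

[13] A. D. Ioffe and R. T. Rockafellar, The Euler and Weierstrass conditions for nonsmooth variational problems, *Calc. Var. Partial Differential Equations* **4** (1996), 59–87.

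[14] A. Jourani and L. Thibault, The approximate subdifferential of composite functions, *Bull. Austral. Math. Soc.* **47** (1993), 443–455.

[15] P. Mehlitz and G. Wachsmuth, The limiting normal cone to pointwise defined sets in Lebesgue spaces, *Set-Valued Var. Anal.* **26** (2018), 449–467.

[16] A. Mohammadi and B. S. Mordukhovich, Variational analysis in normed spaces with applications to constrained optimization, arXiv:2006.00462.

[17] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vols. I and II, Springer, Berlin, 2006.

[18] B. S. Mordukhovich and Y. Shao, Nonsmooth sequential analysis in Asplund spaces, *Trans. Amer. Math. Soc.* **348** (1996), 1235–1280.

[19] I. Namioka and E. Asplund, A geometric proof of Ryll-Nardzewski's fixed point theorem, *Bull. Amer. Math. Soc.* **73** (1967), 443–445.

[20] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, Berlin, 1993.

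[21] L. Thibault, Subdifferentials of compactly Lipschitzian vector-valued functions, *Ann. Mat. Pura Appl.* **125** (1980), 157–192.
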